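# Sharp extension of smooth convex functions from convex domains, and the limits of performance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programming performance estimation is exact for functions that are smooth and strongly convex on all of $\mathbb R^n$. We study functions that have these properties only on an open convex set, as in the work of de Klerk, Glineur and Taylor [*SIAM J. Optim.*, 30(3):2053–2082, 2020]. Let $n\ge2$ and $\mu'\le\mu<L\le L'$, and fix any nonempty open convex set other than $\mathbb R^n$. We prove that all functions with curvature between $\mu$ and $L$ on this set extend to $\mathbb R^n$ with curvature between $\mu'$ and $L'$ if and only if
$$(L-\mu')(L'-\mu)\le(\mu-\mu')(L'-L)\exp\Big(4\,\frac{L'-\mu'}{L-\mu}\Big).$$
In unrestricted dimension, the same inequality gives the exact loss incurred by testing interpolation on $k$ points at a time, for every $k\ge2$. Deciding whether finite data can be interpolated on some open convex set is coNP-hard. In contrast, a convex function extends with no loss from a sublevel set if its domain contains a compact sublevel set of twice the height. We also show that the tight function-value bound for the inexact gradient method with exact line search only requires smoothness and strong convexity near the (compact) initial sublevel set.

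## 1 Introduction

We consider functions that are smooth and (strongly) convex on an open convex set $D\subset\mathbb R^n$, with nothing assumed outside $D$. Such functions occur in constrained optimization, in analyses confined to a sublevel set, and in the study of Newton's method on a Dikin ellipsoid.

Performance estimation [8] computes the worst case of an algorithm by semidefinite programming (SDP). It is exact because of an interpolation theorem [17], which concerns functions on all of $\mathbb R^n$. De Klerk, Glineur and Taylor [6] brought the method to restricted domains in order to treat self-concordant functions, and asked whether the interpolation inequality remains valid there. Drori [7] showed that it does not. We determine how much is lost, show that no polynomial-time interpolation test can repair the loss unless P = NP, and identify a natural setting where there is no loss.

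### Related work

Extension of values and gradients from an arbitrary set, with optimal constants, goes back to Wells [18] and Le Gruyer [11]. The convex case is treated in [17, 2, 1, 4]. These theorems assume a pairwise inequality that is stronger than smoothness on the set. For Lipschitz gradients, Le Gruyer and Phan [12] showed that extension from a convex domain loses at most a factor of 2, and that some loss can occur.

The cocoercivity inequality does hold on open convex sets [6, 16], and it gives the bounds on distances and gradient norms in [6]. The corresponding bound on function values was left open in [6, §5.1]. Besides his counterexample, Drori [7] proved the interpolation inequality for points that are close together relative to their distance from the boundary. He then derived weaker inequalities for distant points by subdividing the segment between them. Our Lemma 3.3 uses a continuous form of that idea.

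Interpolation conditions that are exact up to a constant are studied for other classes in [19], and auxiliary feasible points are used to strengthen necessary conditions in [20]. For $C^2$ norms, Fefferman and Klartag [9] showed that testing a bounded number of points cannot give nearly optimal extensions.

### Outline and contributions of this paper

After the preliminaries in Section 2, we prove three groups of results.

1. **Extension (Section 3).** We find the exact loss in extending from a convex domain. It is the same for every proper open convex set in dimension at least two. In the worst case, a large condition number $L/\mu$ is multiplied by $(\frac14+o(1))\ln(L/\mu)$. Without convexity, the Lipschitz constant of the gradient is multiplied by $1.1996\ldots$.
2. **Interpolation (Sections 4 and 5).** In unrestricted dimension, testing $k$ points at a time has the same worst-case loss as testing pairs. No finite SDP describes interpolation on convex domains exactly, and the decision problem is coNP-hard for every fixed rational pair $\mu<L$.
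3. **Sublevel sets (Section 6).** Every bound proved for smooth convex functions on $\mathbb R^n$ holds unchanged for methods that stay in the initial sublevel set, provided the domain contains a compact sublevel set of twice the height. For exact line search on strongly convex functions the initial sublevel set suffices, which supplies the bound left open in [6].

Section 7 applies the last result to Newton's method.

## 2 Preliminaries

We fix an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^n$ with norm $\|\cdot\|$, and write $g$ for the gradient of $f$. A *domain* is a nonempty open convex set.

### 2.1 Classes of functions

For real $\mu<L$ and a domain $D$, let $\mathcal F_{\mu,L}(D)$ consist of the differentiable functions $f:D\to\mathbb R$ such that $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. For $\mu\ge0$ these are the $L$-smooth, $\mu$-strongly convex functions. For $\mu=-L$ they are the functions with $L$-Lipschitz gradient. We use the quadratic models
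$$Q_x^\lambda(z)=f(x)+\langle g(x),z-x\rangle+\tfrac\lambda2\|z-x\|^2,\qquad z\in\mathbb R^n .$$

**Lemma 2.1.** *Let $f\in\mathcal F_{\mu,L}(D)$ and $x,y\in D$. Then:*

- (a) $Q_x^\mu\le f\le Q_x^L$ *on* $D$;
- (b) $\big\|g(x)-g(y)-\frac{L+\mu}2(x-y)\big\|\le\frac{L-\mu}2\|x-y\|$.

*Proof.* Part (a) is the gradient inequality for the two convex functions in the definition. If $f$ is $C^2$, its Hessian has spectrum in $[\mu,L]$, and (b) follows by integration along $[x,y]$. In general, apply this to mollifications of $f$ near the segment and use the continuity of $g$. ∎

Two normalizations will be used. The map
$$f\mapsto\big(f-\tfrac\mu2\|\cdot\|^2\big)/(L-\mu)\tag{2.1}$$
is a bijection from $\mathcal F_{\mu,L}(D)$ to $\mathcal F_{0,1}(D)$. The dilation $f\mapsto\delta^2f(\cdot/\delta)$ maps $\mathcal F_{\mu,L}(D)$ to $\mathcal F_{\mu,L}(\delta D)$.

### 2.2 Extension and interpolation on $\mathbb R^n$

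**Theorem 2.2** ([18, 11]; see also [17, 2, 1, 4]). *Let $\mu<L$ and $X\subset\mathbb R^n$, and let $f:X\to\mathbb R$ and $g:X\to\mathbb R^n$ be given. Some function in $\mathcal F_{\mu,L}(\mathbb R^n)$ has values $f$ and gradients $g$ on $X$ if and only if*
$$Q_x^\mu(z)\le Q_y^L(z)\qquad\text{for all }x,y\in X,\ z\in\mathbb R^n.\tag{2.2}$$

The references treat $\mu=-L$ or $\mu\ge0$, and all cases are equivalent by (2.1). Minimizing over $z$ gives the familiar form of (2.2). For $\mu=0$ it reads
$$f(y)\ge f(x)+\langle g(x),y-x\rangle+\tfrac1{2L}\|g(x)-g(y)\|^2.\tag{2.3}$$
On a domain, Lemma 2.1(a) gives (2.2) only for $z\in D$. The next section quantifies the failure for other $z$.

## 3 Extension from a convex domain

**Theorem 3.1.** *Let $n\ge2$, let $D\ne\mathbb R^n$ be a domain, and let $\mu'\le\mu<L\le L'$. Every function in $\mathcal F_{\mu,L}(D)$ is the restriction of a function in $\mathcal F_{\mu',L'}(\mathbb R^n)$ if and only if*
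$$(L-\mu')(L'-\mu)\le(\mu-\mu')(L'-L)\exp\Big(4\,\frac{L'-\mu'}{L-\mu}\Big).\tag{3.1}$$

If $n=1$, one may continue $f$ by quadratics with no loss. Thus (3.1) is sufficient for every domain in every dimension.

By (2.1) we may assume $\mu=0$, $L=1$, $\mu'=-\alpha$ and $L'=1+\beta$, with $\alpha,\beta\ge0$. Condition (3.1) becomes
$$(1+\alpha)(1+\beta)\le\alpha\beta\,e^{4(1+\alpha+\beta)}.\tag{3.2}$$

### 3.1 An inequality along a segment

For $p,q>0$ define
$$V(p,q)=q^2-p^2+2\ln\frac qp-\alpha\Big(p+\frac1p\Big)^2-(1+\beta)\Big(q+\frac1q\Big)^2 .$$

**Lemma 3.2.** *If $\alpha,\beta>0$, then*
$$\max_{p,q>0}V(p,q)=\ln\frac{(1+\alpha)(1+\beta)}{\alpha\beta}-4(1+\alpha+\beta),$$
*and the maximum is attained with $p<1<q$.*

*Proof.* Put $\omega_\alpha(P)=(1+\alpha)P+\alpha/P+\ln P$. Then
$$V(p,q)=-\omega_\alpha(p^2)-\omega_\beta(q^{-2})-2(1+\alpha+\beta).$$
We have $\omega_\alpha'(P)=((1+\alpha)P-\alpha)(P+1)/P^2$. Hence $\omega_\alpha$ is minimized at $P=\alpha/(1+\alpha)$, where it equals $1+2\alpha-\ln\frac{1+\alpha}\alpha$. The same holds for $\omega_\beta$. ∎

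**Lemma 3.3.** *Let $f\in\mathcal F_{0,1}(D)$, let $x\ne y$ belong to $D$, and let $z\in\mathbb R^n$ be at distance $2$ from the line through $x$ and $y$. Let $o$ be the projection of $z$ on this line, and parametrize the line by*
$$X(s)=o+\Big(s-\frac1s\Big)\frac{y-x}{\|y-x\|},\qquad s>0 .$$
*Write $x=X(p)$ and $y=X(q)$, so that $p<q$. Then*
$$2\big(Q_x^{-\alpha}(z)-Q_y^{1+\beta}(z)\big)\le V(p,q).\tag{3.3}$$

*Proof.* We have $\|z-X(s)\|=s+1/s$ and $\|X'(s)\|=1+s^{-2}$. On $[p,q]$ consider the Lipschitz functions
$$\gamma(s)=g(X(s)),\qquad T(s)=f(X(s))+\langle\gamma(s),z-X(s)\rangle .$$
Thus $T(s)$ is the value at $z$ of the tangent plane at $X(s)$.

Almost everywhere $T'=\langle\gamma',z-X\rangle$, and $\|\gamma'-\frac12X'\|\le\frac12\|X'\|$ by Lemma 2.1(b). Therefore
$$-T'\le\tfrac12\langle X',X-z\rangle+\tfrac12\|X'\|\,\|X-z\|
=\frac{1+s^{-2}}2\Big[\Big(s-\frac1s\Big)+\Big(s+\frac1s\Big)\Big]=s+\frac1s .$$
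Integration gives
$$T(p)-T(q)\le\frac{q^2-p^2}2+\ln\frac qp.\tag{3.4}$$
Now use $Q_x^{-\alpha}(z)=T(p)-\frac\alpha2(p+1/p)^2$ and $Q_y^{1+\beta}(z)=T(q)+\frac{1+\beta}2(q+1/q)^2$. ∎

### 3.2 A worst-case example

One function attains equality for all values of the parameters.

**Example 3.4.** For $u\in\mathbb R^2$ with $u_2>0$, let
$$\Phi(u)=\max_{s>0}\Big\{su_1-\frac{s^2}2+u_2\ln s\Big\}.$$
This is the optimal value of a one-dimensional logarithmic barrier problem, with the barrier parameter as second variable. The maximizer is the positive root of $s-u_2/s=u_1$. Implicit differentiation gives
$$\nabla\Phi(u)=(s,\ln s),\qquad \nabla^2\Phi(u)=\frac1{s^2+u_2}\begin{pmatrix}s^2&s\\ s&1\end{pmatrix}.$$
The eigenvalues of the Hessian are $0$ and $(s^2+1)/(s^2+u_2)$. Hence $\Phi\in\mathcal F_{0,1}(H)$ for the half-plane $H=\{u:u_2>1\}$.

At the boundary point $X(s)=(s-1/s,1)$ the maximizer is $s$. The tangent plane there takes the value $-s^2/2-\ln s$ at $z=(0,-1)$. So (3.4) and (3.3) are equalities for $x=X(p)$, $y=X(q)$ and this $z$.

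*Proof of Theorem 3.1.* Assume (3.2), which forces $\alpha,\beta>0$. Let $f\in\mathcal F_{0,1}(D)$. By Theorem 2.2, it suffices to show that $Q_x^{-\alpha}(z)\le Q_y^{1+\beta}(z)$ for $x,y\in D$ and $z\in\mathbb R^n$. This is clear if $x=y$. Otherwise, by continuity, we may assume that $z$ is not on the line through $x$ and $y$. After a dilation its distance from the line is $2$, and Lemmas 3.2 and 3.3 give the claim.

Now assume that (3.2) fails. It still fails if $\alpha$ and $\beta$ are slightly increased, so we may take both positive. By Lemma 3.2 and Example 3.4, the function $\Phi$ satisfies
$$Q_x^{-\alpha}(z)>Q_y^{1+\beta}(z)\tag{3.5}$$
for two boundary points $x,y$ of $H$. By continuity we may move $x$ and $y$ into $H$.

Choose $c\in D$ and a point $b\notin D$ nearest to $c$. The open ball with center $c$ and radius $\|b-c\|$ lies in $D$. A supporting hyperplane of $D$ at $b$ also supports this ball, so it is orthogonal to $c-b$. Choose orthonormal coordinates with $b=0$ and with $c$ a positive multiple of $e_2$. Then $D\subset\{u:u_2>0\}$, and
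$$f_\delta(u)=\delta^2\,\Phi(u_1/\delta,\ 1+u_2/\delta)$$
belongs to $\mathcal F_{0,1}(D)$ for every $\delta>0$.

For small $\delta$, the points $\delta(x-e_2)$ and $\delta(y-e_2)$, padded with zeros, lie in the ball and hence in $D$. By (3.5) and Theorem 2.2, $f_\delta$ has no extension in $\mathcal F_{-\alpha,1+\beta}(\mathbb R^n)$. ∎

### 3.3 Special cases

**Corollary 3.5.** *Let $n\ge2$ and let $D\ne\mathbb R^n$ be a domain.*

- (a) *Every function with $L$-Lipschitz gradient on $D$ extends to $\mathbb R^n$ with $c_*L$-Lipschitz gradient, where $c_*=1.19967\ldots$ is the positive solution of $c=\coth c$. No smaller constant has this property.*
- (b) *If $0\le\mu'<\mu<L$, every function in $\mathcal F_{\mu,L}(D)$ has an extension in $\mathcal F_{\mu',L'}(\mathbb R^n)$ with*
$$L'=L+(L-\mu)\max\Big\{\frac1{50},\ \frac14\ln\frac{L-\mu'}{\mu-\mu'}\Big\}.$$
- (c) *Among pairs $0<\mu'<L'$ for which all of $\mathcal F_{\mu,L}(D)$ extends to $\mathcal F_{\mu',L'}(\mathbb R^n)$, the best ratio $L'/\mu'$ is $(\frac14+o(1))\frac L\mu\ln\frac L\mu$ as $L/\mu\to\infty$.*

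*Proof.* (a) For $\mu=-L$ and $L'=-\mu'=cL$, condition (3.1) reads $c+1\le(c-1)e^{2c}$, that is, $c\ge\coth c$.

(b) Put $\ell=\ln\frac{L-\mu'}{\mu-\mu'}$. Condition (3.2) reads $\ell+\ln(1+1/\beta)\le4(1+\alpha+\beta)$. It holds for $\beta=\max\{1/50,\ell/4\}$, because $\ln51<4$.

(c) Quadratics show that $\mu'\le\mu$ and $L'\ge L$ are necessary. Condition (3.1) then implies $L'\ge(L-\mu)\ell/4$, and $\ell\ge\ln(L/\mu)$. This gives the lower bound. For the upper bound, use (b) with $\mu'=\mu(1-1/\ln(L/\mu))$. ∎

Condition (3.1) always fails if $\mu'=\mu$ or $L'=L$. Neither parameter can be preserved, however far the other is relaxed.

## 4 Performance estimation problems on convex domains

A *data set* is a finite family of triples $(x_i,g_i,f_i)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. We call it *locally $(\mu,L)$-interpolable* if there are a domain $D$ containing all $x_i$ and a function $f\in\mathcal F_{\mu,L}(D)$ with $f(x_i)=f_i$ and $g(x_i)=g_i$. We call it *globally* interpolable if one can take $D=\mathbb R^n$.

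### 4.1 Transfer of worst-case bounds

A performance estimation problem maximizes a criterion over interpolable data sets, subject to constraints that describe the algorithm, the starting point and the minimizer. Keep the criterion and these constraints fixed, including the step sizes. Let $w(\mu,L)$ be the optimal value under global interpolability, and $w_{\rm loc}(\mu,L)$ the value under local interpolability. Theorem 3.1 gives the following.

**Corollary 4.1.** *If $\mu'\le\mu<L\le L'$ satisfy (3.1), then $w(\mu,L)\le w_{\rm loc}(\mu,L)\le w(\mu',L')$.*

So any guarantee for a method that queries only points of $D$ transfers to $\mathcal F_{\mu,L}(D)$, once the method is tuned to $(\mu',L')$. For $\mu>0$ this costs one logarithmic factor in the condition number. An example is projected gradient descent with silver step sizes [3].

The first inequality can be strict. For $f\in\mathcal F_{0,1}(\mathbb R^n)$, inequality (2.3) shows that a gradient step $x=y-g(y)$ satisfies
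$$f(y)-f(x)\ge\tfrac12\big(\|g(x)\|^2+\|g(y)\|^2\big).$$
Take $x,y\in H$ at which $\Phi$ violates (2.3), and add a linear function to $\Phi$ so that $g(y)=y-x$. The violation is unchanged, so this descent estimate fails on a half-plane.

### 4.2 Conditions on a bounded number of points

One might hope to reduce the loss by using exact conditions on three or more points. In the worst case this gains nothing.

**Theorem 4.2.** *Let $k\ge2$ and $\mu'\le\mu<L\le L'$. The following are equivalent:*

- (a) *in every dimension, a data set is locally $(\mu',L')$-interpolable whenever all its subsets of at most $k$ triples are locally $(\mu,L)$-interpolable;*
- (b) *inequality (3.1) holds.*

*Proof.* Assume (b). By Theorem 3.1, every pair of triples satisfies (2.2) with parameters $(\mu',L')$. By Theorem 2.2, the whole set is globally $(\mu',L')$-interpolable.

Now assume that (3.1) fails. It still fails when $(\mu,L)$ is replaced by a nearby pair with $\mu<\mu_1<L_1<L$. By Theorems 3.1 and 2.2, there are $F\in\mathcal F_{\mu_1,L_1}(H)$, distinct $x,y\in H$ and $z\in\mathbb R^2$ such that the models of $F$ satisfy
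$$Q_x^{\mu'}(z)>Q_y^{L'}(z).\tag{4.1}$$
We add $k+1$ distant points whose average is $z$.

Write $F=h+\frac{\mu_1}2\|\cdot\|^2$, and choose $\sigma$ with $z+\sigma e_2\in H$. Let $v_0,\dots,v_k\in\mathbb R^k$ be the vertices of a regular simplex centered at $0$. For each $j$, choose $a_j$ with $\langle a_j,v_i\rangle=1$ for all $i\ne j$. For large $R$, consider the points
$$(x,0),\quad(y,0),\quad(z,Rv_0),\ \dots,\ (z,Rv_k)$$
of $\mathbb R^2\times\mathbb R^k$, and the functions
$$F_j(u,v)=h\Big(u+\frac\sigma R\langle a_j,v\rangle e_2\Big)+\frac{\mu_1}2\big(\|u\|^2+\|v\|^2\big).$$
The function $F_j$ is defined on an open half-space that contains all the points except possibly $(z,Rv_j)$. It has curvature between $\mu_1$ and $L_1+O(1/R)$.

At a point $P\ne(z,Rv_j)$ of our list, the argument $u_P$ of $h$ is $x$, $y$ or $z+\sigma e_2$, independently of $j$ and $R$. Assign to $P$ the data
$$f_P=h(u_P)+\tfrac{\mu_1}2\|P\|^2,\qquad g_P=(\nabla h(u_P),0)+\mu_1P .$$
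Then $F_j(P)=f_P$, and the error $r_P=\nabla F_j(P)-g_P$ is $O(1/R)$.

Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes outside the ball of radius $\|x-y\|/2$. For large $R$, the function
$$F_j-\sum_{P\ne(z,Rv_j)}\langle r_P,\cdot-P\rangle\,\chi(\cdot-P)$$
interpolates the data at all $P\ne(z,Rv_j)$. The correction has Hessian $O(1/R)$, so this function has curvature between $\mu$ and $L$. Any subset of at most $k$ triples omits some $(z,Rv_j)$, and is therefore locally $(\mu,L)$-interpolable.

A domain that contains all the points also contains $(z,0)$. By Lemma 2.1(a) and (4.1), the whole data set is not locally $(\mu',L')$-interpolable. ∎

Even for two points, no finite SDP is exact, with or without auxiliary variables.

**Corollary 4.3.** *The set of locally $(0,1)$-interpolable pairs of triples in dimension two is not semialgebraic.*

*Proof.* Consider the set of $(\alpha,\beta)\ge0$ for which every such pair satisfies (2.2) with parameters $(-\alpha,1+\beta)$. By Theorem 3.1, this set is given by (3.2). If the claim were false, it would be semialgebraic by the Tarski–Seidenberg theorem. Then so would be the least admissible $\alpha$, as a function of $\beta$. For large $\beta$ this function is positive and at most $e^{-4\beta}$. But a positive semialgebraic function is eventually bounded below by a power of $\beta$. ∎

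## 5 Complexity of interpolation on a convex domain

Theorem 4.2 and Corollary 4.3 leave room for an efficient test of some other kind. We now rule this out, unless P = NP.

**Theorem 5.1.** *Fix rational numbers $\mu<L$. It is coNP-hard to decide whether a rational data set, encoded in binary and of arbitrary dimension, is locally $(\mu,L)$-interpolable.*

The reduction tests nonnegativity of an indefinite quadratic on a simplex, a problem whose hardness is classical [14]. We place data on three parallel copies of the simplex. Smoothness nearly determines the function on each copy, and convexity across the copies then tests the sign of the quadratic.

*Proof.* Let $G$ be a graph with $m\ge2$ vertices and edge set $\mathcal E$, and let $1\le k\le m-1$. Deciding whether its stability number satisfies $\operatorname{stab}(G)\le k$ is coNP-complete. The Motzkin–Straus theorem [13] states that
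$$\min\Big\{\|u\|^2+2\sum_{ij\in\mathcal E}u_iu_j:\ u\ge0,\ \sum_iu_i=1\Big\}=\frac1{\operatorname{stab}(G)} .$$

*Construction.* Define the linear map
$$x(u)=\big(u,\ u,\ (u_i+u_j)_{ij\in\mathcal E},\ (u_i-u_j)_{ij\in\mathcal E}\big).$$
Let $J$ be the diagonal matrix with entries $1$ on the first three blocks and $-1$ on the last. Then $\frac12\langle x(u),Jx(u)\rangle$ is the Motzkin–Straus objective. Put $v_i=x(e_i)$ and $X=\operatorname{conv}\{v_1,\dots,v_m\}$, and note that $\|v_i\|^2\le2m$. Let
$$\epsilon=\frac1{2k(k+1)},\qquad E(x)=\tfrac12\langle x,Jx\rangle-\frac1k+\epsilon .$$
We have $E\le1$ on $X$. If $\operatorname{stab}(G)\le k$, then $E\ge\epsilon$ on $X$. Otherwise $E\le-\epsilon$ at some point of $X$.

Set
$$\eta=\Big(\frac\epsilon{40m}\Big)^2,\qquad c=1+2\eta,\qquad K=\Big\lceil\frac{30m}{\eta\epsilon}\Big\rceil,\qquad\psi(t)=4t^{-1/K}-3 .$$
Then $K\ge240/\eta$, and
$$\psi'=-\frac{\psi+3}{Kt},\qquad\psi''=\frac{(K+1)(\psi+3)}{K^2t^2}.\tag{5.1}$$
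At $t_0=1$, $t_1=2^K$ and $t_2=(2+2/K)^K$, the function $\psi$ takes the values $\psi_0=1$, $\psi_1=-1$ and $\psi_2=-1-\frac2{K+1}$.

The data set consists of the values and gradients of
$$f(x,t)=\tfrac c2\|x\|^2+\psi(t)E(x)$$
at the $3m$ points $(v_i,t_j)$. These are rational by (5.1). Since $K=O(m^9)$, they can be computed in polynomial time.

We show that the data set is locally $(0,2c)$-interpolable if and only if $\operatorname{stab}(G)\le k$. The theorem then follows by applying the map $f\mapsto\frac{L-\mu}{2c}f+\frac\mu2\|\cdot\|^2$ to the data.

*The case $\operatorname{stab}(G)\le k$.* Choose a domain $\Omega\supset X$ on which $\epsilon/2<E<2$ and $\|x\|^2<3m$. Choose an open interval $\mathcal I$ with $[t_0,t_2]\subset\mathcal I\subset(\frac12,\infty)$ on which $|\psi|<1+\eta$. On $\Omega\times\mathcal I$,
$$\nabla^2f=\begin{pmatrix}cI+\psi J&\psi'Jx\\ \psi'(Jx)^{\mathsf T}&\psi''E\end{pmatrix}.$$
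The upper left block has spectrum in $[\eta,2+3\eta]$. By (5.1), $\psi''>0$ and $(\psi')^2\le5\psi''/K$. So the Schur complement is at least
$$\psi''\Big(\frac\epsilon2-\frac{15m}{K\eta}\Big)\ge0,$$
and $\nabla^2f\succeq0$.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Since $\psi''E\le80/K\le\eta$, we obtain $\nabla^2f\preceq2cI$. Thus $f\in\mathcal F_{0,2c}(\Omega\times\mathcal I)$ interpolates the data.

*The case $\operatorname{stab}(G)>k$.* Suppose that $F\in\mathcal F_{0,2c}(D)$ interpolates the data. Then $D\supset X\times[t_0,t_2]$. Put $h_j(x)=F(x,t_j)-\frac c2\|x\|^2$. By Lemma 2.1(b), $\nabla h_j$ is $c$-Lipschitz on $X$. Also $\nabla h_j(v_i)=\psi_jJv_i$. For a convex combination $x=\sum_iu_iv_i$ we therefore have
$$\|\nabla h_j(x)-\psi_jJx\|^2+\psi_j^2\sum_iu_i\|x-v_i\|^2=\sum_iu_i\|\nabla h_j(x)-\psi_jJv_i\|^2\le c^2\sum_iu_i\|x-v_i\|^2 .$$
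Here $c^2-\psi_j^2\le5\eta$ and $\sum_iu_i\|x-v_i\|^2\le2m$. So the gradient of $h_j-\psi_jE$ has norm at most $\sqrt{10m\eta}$ on $X$. This function vanishes at $v_1$, and $X$ has diameter at most $\sqrt{8m}$. Hence
$$|h_j-\psi_jE|\le9m\sqrt\eta<\epsilon/4\quad\text{on }X .$$

Write $t_1=(1-\omega)t_0+\omega t_2$. Then $0<\omega\le t_1/t_2\le\frac12$. Convexity of $F$ in $t$ gives, on $X$,
$$0\le(1-\omega)h_0+\omega h_2-h_1<\lambda E+\frac\epsilon2,\qquad\text{where }\lambda=2(1-\omega)-\frac{2\omega}{K+1}\ge\frac12 .$$
This is false at a point where $E\le-\epsilon$. ∎

Local interpolability depends only on the values $f_i$ and the Gram matrix of the vectors $x_i,g_i$. Indeed, one can restrict an interpolant to the span of these vectors, and add $\frac\mu2\|\cdot\|^2$ in any further orthogonal directions. Consequently, even feasibility is coNP-hard for performance estimation problems on convex domains with linear constraints on the values and the Gram matrix.

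## 6 Error bounds on sublevel sets

In this section $0\le\mu<L$ and $f\in\mathcal F_{\mu,L}(D)$. We write $S(\ell)=\{x\in D:f(x)\le\ell\}$. Compactness of $S(\ell)$ expresses the usual hypothesis that a sublevel set lies inside the region where $f$ is smooth. If $S(\ell)$ is nonempty and compact, then $f$ has a minimizer $x_*\in D$ with $g(x_*)=0$. We put $f_*=f(x_*)$.

### 6.1 Extension without loss

As in the proofs of (2.3) in [15, Theorem 2.1.5] and [7], we compare two models at one auxiliary point. The following lemma locates that point in terms of function values.

**Lemma 6.1.** *Let $S(\ell)$ be nonempty and compact.*

- (a) *If $y\in S(\ell)$, $z\in\mathbb R^n$ and $Q_y^L(z)\le\ell$, then $z\in S(\ell)$.*
-  (b) *If $x,y\in D$ and $f(x)+f(y)-f_*\le\ell$, then $Q_x^\mu\le Q_y^L$ on $\mathbb R^n$.*

*Proof.* (a) By convexity, $Q_y^L\le\ell$ on $[y,z]$. Hence $[y,z]\cap D=[y,z]\cap S(\ell)$. This set is nonempty, and both open and closed in the segment, so it is the whole segment.

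(b) Both points lie in $S(\ell)$. By (a), $x-g(x)/L\in D$, and Lemma 2.1(a) gives
$$\|g(x)\|^2\le2L\big(f(x)-f_*\big).$$
Let $z$ minimize $Q_y^L-Q_x^\mu$. The two models have the same gradient there, namely
$$p=g(y)+L(z-y)=g(x)+\mu(z-x).$$
Substituting $g(x)-g(y)=L(z-y)+\mu(x-z)$ in Lemma 2.1(b) gives $\langle z-y,x-z\rangle\ge0$. Hence $\langle p-g(y),g(x)-p\rangle\ge0$, and so
$$\|p\|^2\le\langle p,g(x)+g(y)\rangle-\langle g(x),g(y)\rangle\le\tfrac12\big(\|p\|^2+\|g(x)\|^2+\|g(y)\|^2\big).$$
It follows that
$$Q_y^L(z)=f(y)+\frac{\|p\|^2-\|g(y)\|^2}{2L}\le f(y)+\frac{\|g(x)\|^2}{2L}\le\ell .$$
By (a), $z\in D$. Thus $Q_x^\mu(z)\le f(z)\le Q_y^L(z)$, and the choice of $z$ completes the proof. ∎

**Theorem 6.2.** *Let $0\le\mu<L$, and let $f\in\mathcal F_{\mu,L}(D)$ have minimum value $f_*$. Suppose that $S(f_*+2\Delta)$ is compact for some $\Delta>0$. Then some $F\in\mathcal F_{\mu,L}(\mathbb R^n)$ has the same values and gradients as $f$ on $S(f_*+\Delta)$, and exceeds $f_*+\Delta$ outside this set.*

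*Proof.* By Lemma 6.1(b), condition (2.2) holds on $S(f_*+\Delta)$, and Theorem 2.2 provides $F$. Let $z$ lie outside this set. The segment $[x_*,z]$ leaves the set at a point $y\ne z$ with $F(y)=f_*+\Delta$. By convexity, $F(z)>F(y)$. ∎

A method whose queries stay in $S(f_*+\Delta)$ cannot distinguish $f$ from $F$. Exact line searches from points of this set also agree. Every worst-case bound over $\mathcal F_{\mu,L}(\mathbb R^n)$ therefore applies to such a run, with the same constants.

### 6.2 Inexact directions with exact line search

For exact line search, the initial sublevel set is enough. This is the hypothesis used in [6, §5.1] for distances and gradient norms.

**Theorem 6.3.** *Let $0<\mu<L$, $f\in\mathcal F_{\mu,L}(D)$ and $x_0\in D$, and suppose that $S(f(x_0))$ is compact. Let $\|d-g(x_0)\|\le\varepsilon\|g(x_0)\|$ with $0\le\varepsilon<1$, and let $x_1$ minimize $f$ on $D\cap(x_0+\mathbb Rd)$. Then*
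$$f(x_1)-f_*\le\Big(\frac{1-\kappa_\varepsilon}{1+\kappa_\varepsilon}\Big)^2\big(f(x_0)-f_*\big),\qquad\kappa_\varepsilon=\frac\mu L\cdot\frac{1-\varepsilon}{1+\varepsilon}.$$

For $D=\mathbb R^n$ this is the bound of [5], where it is shown to be attained by a quadratic.

*Proof.* Write $f_i=f(x_i)$ and $g_i=g(x_i)$. We may assume $g_0\ne0$.

*Reduction to $\varepsilon=0$.* We regard $d$ as a preconditioned gradient; compare [10]. There is a symmetric operator $M$ with $Mg_0=d-g_0$ and $\|M\|\le\varepsilon$, namely a multiple of a reflection or of the identity. Put $B=I+M$. In the inner product $\langle\cdot,B^{-1}\cdot\rangle$, the gradient at $x_0$ is $d$, and $f$ has curvature between $(1-\varepsilon)\mu$ and $(1+\varepsilon)L$. So it suffices to treat $d=g_0$.

After scaling, let $L=1$, $\mu=\kappa$ and $\|g_0\|=1$. Put $\nu=1-\kappa$ and $\Delta=f_0-f_1$. We have $x_1=x_0-\gamma g_0$ and $\langle g_0,g_1\rangle=0$. Define $t$ and $r\ge0$ by
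$$t=\kappa(\gamma-1),\qquad\nu^2r^2=\|g_1\|^2+t^2 .$$
Since $4\kappa+\nu^2=(1+\kappa)^2$, the claim is equivalent to
$$4\kappa(f_1-f_*)\le\nu^2\Delta.\tag{6.1}$$

*A lower bound on $\Delta$.* Let $b=x_0-g_0$, so that $Q_{x_0}^1(z)=f_0-\frac12+\frac12\|z-b\|^2$. By Lemma 6.1(a), the closed unit ball about $b$ lies in $D$. So $Q_{x_1}^\kappa\le Q_{x_0}^1$ on this ball.

At $b$, the model $Q_{x_1}^\kappa$ has value $f_1+t^2/(2\kappa)$ and gradient $g_1+tg_0$, whose norm is $\nu r$. Compare the two models at distance $\min\{r,1\}$ from $b$ in the direction of this gradient. The result is
$$\Delta\ge\frac{t^2}{2\kappa}+h(r),\qquad h(r)=\begin{cases}\frac12(1+\nu r^2),&r\le1,\\ \nu r+\frac\kappa2,&r>1.\end{cases}\tag{6.2}$$

*A lower bound on $f_*$.* By Lemma 6.1(b), $Q_{x_i}^\kappa\le Q_{x_*}^1$ on $\mathbb R^n$ for $i=0,1$. With $c_i=x_i-g_i/\kappa$, minimizing the difference gives
$$f_*\ge f_i-\frac{\|g_i\|^2}{2\kappa}+\frac\kappa{2\nu}\|x_*-c_i\|^2 .$$
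Combine these inequalities with weights $\theta$ for $i=0$ and $1-\theta$ for $i=1$, where $\theta=\nu\varphi$ and $\varphi\in[\frac12,1)$ will be chosen below. We use
$$\theta\|x_*-c_0\|^2+(1-\theta)\|x_*-c_1\|^2\ge\theta(1-\theta)\|c_0-c_1\|^2$$
and $\kappa^2\|c_0-c_1\|^2=\nu^2-2\nu t+\nu^2r^2$. This yields $2\kappa(f_1-f_*)+2\kappa\theta\Delta\le A$, where
$$A=\theta-\nu\theta(1-\theta)+\nu^2(1-\theta)(1-\varphi)r^2+2\theta(1-\theta)t-(1-\theta)t^2 .$$

*Choice of the multiplier.* Let $W=\frac12\nu^2+2\kappa\theta$. By (6.2), inequality (6.1) follows once we show $A\le W\big(t^2/(2\kappa)+h(r)\big)$. The terms involving $t$ satisfy
$$2\theta(1-\theta)t-\Big(1-\theta+\frac W{2\kappa}\Big)t^2=2\theta(1-\theta)t-\frac{(1+\kappa)^2}{4\kappa}t^2\le\frac{4\kappa\theta^2(1-\theta)^2}{(1+\kappa)^2}\le\kappa\theta^2,$$
because $1-\theta\le(1+\kappa)/2$. After substituting this bound and dividing by $\nu$, it remains to prove
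$$\kappa\varphi+\nu\varphi^2+\nu(1-\nu\varphi)(1-\varphi)r^2\le\Big(\frac\nu2+2\kappa\varphi\Big)h(r).\tag{6.3}$$

If $r\le1$, take $\varphi=\frac12$. Both sides of (6.3) then equal $\frac14(1+\kappa)(1+\nu r^2)$.

If $r>1$, take $\varphi=r/(1+r)$. The left side becomes $\kappa\varphi+2\nu\varphi^2+\kappa\nu\varphi^2r$, and the right side minus the left side is
$$\nu\Big(\frac r2-2\varphi^2\Big)+\kappa\nu\Big[r\Big(2\varphi-\varphi^2-\frac12\Big)+\frac14-\varphi\Big].$$
From $(1+r)^2\ge4r$ we get $r/2\ge2\varphi^2$ and $(r+1)/4\ge\varphi$. Since also $2\varphi-\varphi^2-\frac12\ge\frac14$, both terms are nonnegative. ∎

## 7 Implications for Newton's method

Let $f$ be self-concordant in the sense of [6], with positive definite Hessian, and write $\|u\|_{x_0}^2=\langle u,\nabla^2f(x_0)u\rangle$. In this inner product, the gradient at $x_0$ is $d_N=\nabla^2f(x_0)^{-1}g(x_0)$, the negative of the Newton step.

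**Corollary 7.1.** *Suppose that $\lambda=\|d_N\|_{x_0}\in(0,\frac14)$, and put $\delta=2\lambda/(1-2\lambda)$. Let $\|d-d_N\|_{x_0}\le\varepsilon\lambda$ with $0\le\varepsilon<1$, and obtain $x_1$ by exact line search from $x_0$ along $d$. Then the bound of Theorem 6.3 holds with*
$$\kappa_\varepsilon=(1-\delta)^4\,\frac{1-\varepsilon}{1+\varepsilon}.$$

*Proof.* Let $D=\{y:\|y-x_0\|_{x_0}<\delta\}$. Its closure lies in the domain of $f$, because $\delta<1$. In the local inner product, $f\in\mathcal F_{\mu,L}(D)$ with $\mu=(1-\delta)^2$ and $L=(1-\delta)^{-2}$; see [6, §3.3].

For $r=\|y-x_0\|_{x_0}>0$, the standard lower bound for self-concordant functions [15, §5.1] gives
$$f(y)-f(x_0)\ge-\lambda r+r-\ln(1+r)>-\lambda r+\frac{r^2}{2(1+r)} .$$
The last expression is nonnegative for $r\ge\delta$. So the initial sublevel set is a compact subset of $D$, and Theorem 6.3 applies. ∎

## 8 Concluding remarks

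Inequality (3.1) gives the exact loss in passing from a convex domain to the whole space, and also the exact loss in testing a bounded number of points at a time. Exact interpolation on general convex domains is coNP-hard, while on sublevel sets the usual semidefinite programs remain valid under the hypothesis of Theorem 6.2.

Three questions are not settled here.

1. The reduction in Section 5 uses numbers of exponential size. It does not decide whether interpolation can be tested efficiently up to a small fixed perturbation of $\mu$ and $L$.
2. Theorem 3.1 is sharp for the function class, but a particular algorithm may lose much less than Corollary 4.1 allows. We have not determined the exact minimax rate of methods that query only feasible points.
3. We do not know whether the factor 2 in Theorem 6.2 can be reduced.
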